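# LEAST SQUARES OPTIMISTIC POLICY ITERATION WITH ARBITRARY FUNCTION APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares policy evaluation was designed to serve within optimistic policy iteration, but its guarantees concern a fixed policy. We give two least squares methods that control an unknown system greedily along a single trajectory, with a performance guarantee for every approximation architecture, linear or not. We assume that all transition distributions are bounded by $C$ times a common probability distribution. If the architecture approximates the Q-factors of some policy within $\epsilon$, then the generated policies are, on average, worse than that policy by at most $2\epsilon/(1-\alpha)$ plus any prescribed tolerance, where $\alpha$ is the discount factor. The constant 2 cannot be improved. The number of transitions is polynomial in $C$, the number of controls, the horizon, the inverse tolerance, and the logarithm of the size of the architecture. It does not depend on the number of states. We need no closure of the architecture under the Bellman mapping, no ergodicity, no exploratory data, and no resets. The first method draws states from the dominating distribution. The second uses only the trajectory.

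## 1. INTRODUCTION

This paper deals with the control of a Markov decision problem whose model is unknown. The states $i$ belong to a measurable space, and the controls $u$ to a finite set $U$. At time $t$ we observe $i_t$ and choose $u_t$. The system then produces a cost $g_t\in[0,1]$ and a state $i_{t+1}$, whose joint distribution depends only on $x_t=(i_t,u_t)$. We denote the distribution of $i_{t+1}$ by $p(\cdot\mid x_t)$. For a discount factor $\alpha\in(0,1)$ and a stationary policy $\pi$, let

$$J^\pi(i)=E\Big[\sum_{t=0}^\infty \alpha^t g_t\ \Big|\ i_0=i\Big],\qquad Q^\pi(x)=E\big[g_0+\alpha J^\pi(i_1)\mid x_0=x\big].$$

The optimal costs and Q-factors are $J^*$ and $Q^*$. We are given an *architecture* $\mathcal A$, that is, a set of functions of $x$, such as weighted sums of features or neural networks.

Nedić and Bertsekas [NeB03] introduced the LSPE method as an evaluation step for policy iteration and its optimistic variants. The method repeatedly solves a least squares problem built from one trajectory. They proved convergence for a fixed policy and a linear architecture, and [BBN04] extended this to a unit stepsize. The error of the limit is bounded by a multiple of the best approximation error of $J^\pi$ [TsV97]. Recent work treats convex architectures, still for a fixed policy [LaK25].

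When the policy is made greedy as the computation proceeds, these guarantees are lost and the iterates may oscillate (see [BeT96], Section 6.4, and also [MeM26]). We ask whether some least squares method of this type has a guarantee for *control* that depends only on how well the architecture approximates the function being sought.

The known results each need something more.

- For state aggregation with approximation error $\epsilon$, value iteration can lose order $\epsilon/(1-\alpha)^2$ [TsV96]. Van Roy [Van06] showed that on-policy fixed points lose only order $\epsilon/(1-\alpha)$, and Dong, Van Roy, and Zhou [DVZ22] obtained a corresponding guarantee for a learning algorithm. These results are specific to aggregation.
- For general architectures, most analyses require approximate closure under the Bellman mapping, known as completeness [MuS08], [XFB23], [ACK24].
- Xie and Jiang [XiJ21] removed completeness when a common distribution dominates all transitions and a batch of transitions from that distribution is supplied. In our notation, their loss contains the term $(4+8\sqrt{C|U|})\epsilon/(1-\alpha)^2$.
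- Mhammedi, Foster, and Rakhlin [MFR24] need only the existence of such a distribution, a condition called pushforward coverability. However, their simulator must be able to return to previously visited states.
- Jiang et al. [JKA17] treat episodic problems of low Bellman rank without completeness. Their approximation error is multiplied by the square root of the rank.

We assume only that a dominating distribution exists. Our main result (Proposition 3.1) gives a method whose policies $\pi(t)$ satisfy, with high probability,

$$\frac1\tau\sum_{t<\tau}\big(J^{\pi(t)}-J^{\pi}\big)(i_{t+1})\le\frac{2}{1-\alpha}\min_{f\in\mathcal A}\|f-Q^\pi\|_\infty+\text{tolerance}$$

simultaneously for all stationary policies $\pi$, after a polynomial number $\tau$ of transitions of one trajectory. To our knowledge, no polynomial bound was known in this setting even when $Q^*\in\mathcal A$. The approximation term does not involve $C$ or the dimension of the architecture. It equals the classical bound for the greedy policy of the best approximation, which is unknown to the method.

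The results have limitations. The polynomials have high degree. The iterates are maxima and minima of shifted members of $\mathcal A$, and need not belong to $\mathcal A$. The methods solve polynomially many fitting problems over $\mathcal A$, but these are nonconvex even for linear features, so we do not claim polynomial running time. Finally, we use one-step temporal differences, which corresponds to $\lambda=0$.

Section 2 presents the *anchored method*, which can draw states from the dominating distribution but observes no transitions from them. Section 3 presents the *self-anchored method*, which needs no such draws, together with asymptotic and average cost results and two lower bounds. Sections 4 and 5 contain the proofs.

## 2. THE ANCHORED METHOD

Let $H=1/(1-\alpha)$. For a function $Q$ of $x=(i,u)$, we write

$$\underline Q(i)=\min_u Q(i,u),\qquad \overline Q(i)=\max_u Q(i,u),\qquad (TQ)(x)=E\big[g_t+\alpha\underline Q(i_{t+1})\mid x_t=x\big].$$

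For a measure $A$ on the states, we write

$$A(Q)=\int\frac1{|U|}\sum_u Q(i,u)\,A(di).$$

For a function of the state alone, this is the ordinary integral.

We take $\mathcal A$ to be a finite set of measurable functions with $|f|\le B$. A parametric architecture is replaced by a net in the maximum norm. For $K$ bounded features and bounded weights, $\ln|\mathcal A|$ is then of order $K$, up to a logarithm.

Fix $\delta\in(0,1/4]$. A *ceiling* is a function of the form

$$G=\min\{(f+c)^+,H\},\qquad f\in\mathcal A,\quad c\text{ an integer multiple of }\delta H.$$

Let $\mathcal G$ be the set of ceilings. Each $f$ gives at most $(2B+H)/(\delta H)+3\le 2(1+B)/\delta$ distinct ceilings, so

$$|\mathcal G|+1\le e^L,\qquad\text{where}\quad L=\ln\frac{3|\mathcal A|(1+B)}{\delta}.$$

Both of our methods are built from the following procedure, called a *round*. It uses integers $M$ and $N$, a threshold $\gamma>0$, and a finitely supported measure $A$ of mass at most 1, whose points we call *anchors*. A round starts from the current state with $Q_0=0$, and consists of $M$ *cycles*. Cycle $k=0,\dots,M-1$ has three steps.

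**1. Simulation.** Let $\pi_k(i)$ minimize $Q_k(i,\cdot)$. Continue the trajectory for $N$ transitions under $\pi_k$, and record the targets

$$y_t=g_t+\alpha\underline Q_k(i_{t+1}).$$

We denote by $\langle\cdot\rangle_k$ the average over the $N$ times $t$ of the cycle.

**2. Least squares fit.** Consider the cost function

$$\mathcal L_k(W)=\big\langle (W(x_t)-y_t)^2\big\rangle_k+\delta A\big((W+H)^2\big). \tag{2.1}$$

Start from $W=0$ and apply moves of two kinds:

$$\text{raise: } W\mapsto\min\{W+\delta H,H\},\qquad\quad \text{cut: } W\mapsto\min\{W,G\},\quad G\in\mathcal G.$$

A move is accepted if it reduces $\mathcal L_k$ by more than $\gamma H^2$. Stop when no move is acceptable, and call the result $\hat Q_k$.

**3. Update.** Set

$$Q_{k+1}=\max\{Q_k,\hat Q_k\}. \tag{2.2}$$

All ties and choices are resolved by fixed rules. The targets and all iterates take values in $[0,H]$.

### 2.1 Interpretations

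The first term of Eq. (2.1) is the LSPE cost function for $\lambda=0$. The second replaces the regularization term of [NeB03] by fictitious data, which assign a very low cost to every control at the anchors. The maximum in Eq. (2.2) replaces the stepsize. Nedić and Bertsekas point out that LSPE, unlike LSTD, can exploit its initial guess. Here the initial guess $Q_0=0$ underestimates the costs, and this is the only source of exploration.

To describe what the method competes with, define

$$\rho_\alpha(f)=\sup_x\,(Tf-f)(x),\qquad J_f=\underline f+H\rho_\alpha(f).$$

The function $J_f$ is the classical upper bound on the cost of the policy that is greedy for $f$ (cf. MacQueen [Mac66]). We call it the *cost certified by* $f$.

Suppose that $\|f-Q^\pi\|_\infty\le\epsilon$ for a stationary policy $\pi$. Since $TQ^\pi\le Q^\pi$, we have $\rho_\alpha(f)\le(1+\alpha)\epsilon$. Also $\underline f\le J^\pi+\epsilon$. Hence

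$$J_f\le J^\pi+\frac{2\epsilon}{1-\alpha}. \tag{2.3}$$

Each $f$ yields a ceiling $G$ with $TG\le G$ and with $\underline G$ at most slightly above $J_f$. Exact value iteration from 0 would stay below $G$. Our fit nearly does so, because otherwise the cut by $G$ would improve it. The method need not know which ceilings satisfy $TG\le G$.

In the other direction, the raise prevents the fit from being too low on average along the trajectory. Thus, whenever the greedy policy costs more than $Q_k$ predicts, $Q_{k+1}$ exceeds $Q_k$ appreciably. This cannot happen often, since the iterates are increasing and bounded.

Several ingredients have precedents. Monotone updates of an optimistic estimate appear in real-time dynamic programming [BBS95] and delayed Q-learning [SLW06]. Tests built from a candidate and the unknown target function appear in [XiJ21]. Correcting a predictor until no test reduces its squared error is the basic argument of multicalibration [HKR18]. Artificial samples from a dominating measure are used in smoothed online learning [BDG22], and a similar regularizer with the opposite purpose is used in conservative Q-learning [KZT20].

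### 2.2 Implementation

We have $\mathcal L_k(0)-\mathcal L_k(W)\le H^2$ for every $W\ge0$. Therefore a cycle accepts fewer than $1/\gamma$ moves. Finding the best cut is a weighted least squares problem in $(f,c)$. For linear features it amounts to fitting one truncated hinge, in the spirit of Breiman [Bre93]. The iterates are stored as lists of moves.

Let $\mathcal W$ be the set of all functions obtainable from 0 by at most $1/\gamma$ moves. This set does not depend on the data, and it contains 0 and every $\hat Q_k$. Since the cut by the constant ceiling $H$ changes nothing, we have

$$|\mathcal W|\le(|\mathcal G|+1)^{\lfloor1/\gamma\rfloor}\le e^{L/\gamma}. \tag{2.4}$$

### 2.3 Performance Properties

**Assumption 2.1:** There exist a probability distribution $\nu$ on the states and a scalar $C\ge1$ such that $p(\cdot\mid x)\le C\nu(\cdot)$ for all $x$.

The assumption holds when the transition densities on a bounded region are uniformly bounded. It also holds for every finite-state problem, with $C$ at most the rank $d$ of the matrix $[p(j\mid x)]$. To see this, choose $d$ rows that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, so we may take $\nu$ to be their average.

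The assumption gives no lower bound on visit frequencies. Under a random policy, reaching the important states may take a time exponential in $C$.

We set $D=C|U|$. For every $v\ge0$, Assumption 2.1 gives

$$\int\overline v(j)\,p(dj\mid x)\le D\,\nu(v),\qquad\forall\ x. \tag{2.5}$$

Given a failure probability $\zeta\in(0,1)$, let

$$M=\Big\lceil\frac D\delta\Big\rceil,\qquad \gamma=\frac{\delta^2}{2DM},\qquad a=\frac{2L}\gamma+\ln\frac{5M}\zeta,\qquad N=\Big\lceil\frac a\gamma\Big\rceil .$$

The *anchored method* draws $N$ independent states from $\nu$, lets $A$ be their empirical distribution, and performs one round. Below, $\langle\cdot\rangle$ is the average over all times of the run, and $\pi(t)$ is the policy in use at time $t$.

**Proposition 2.1:** Let Assumption 2.1 hold. The anchored method uses $O\big(D^5\delta^{-7}(L+\ln(1/\zeta))\big)$ transitions. For any initial state, with probability at least $1-\zeta$, the following hold for all $f\in\mathcal A$:

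(a) $\big\langle g_t-(1-\alpha)J_f(i_{t+1})\big\rangle\le12\,\delta H$.

(b) $\big\langle J^{\pi(t)}(i_{t+1})-J_f(i_{t+1})\big\rangle\le12\,\delta H^2$.

## 3. THE SELF-ANCHORED METHOD

We now suppose that $\nu$ is unknown. The empirical distribution of the trajectory is a poor substitute for it. A rarely visited state would receive almost no weight, its cost could be overestimated, and the error could then spread to its predecessors.

The remedy is to reweight the observed transitions according to their *origins*. However rare a set of origins may be, the distribution of its successors is still bounded by $C\nu$. We will see that only a limited number of such distributions can be substantially new.

The method maintains a list of probability distributions $Z_1,Z_2,\dots$, called *batches*, supported on visited states. The list is initially empty, and $Z$ denotes the sum of its members. Let

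$$M=\Big\lceil\frac D\delta\Big\rceil,\qquad R=\Big\lceil\frac{2C}\delta\Big\rceil,\qquad R'=\Big\lceil\frac R\delta\Big\rceil,\qquad\gamma=\frac{\delta^2}{2R|U|M},$$

$$a=\frac{(M+3)L}\gamma+\ln\frac{5R'M}\zeta,\qquad N=\Big\lceil\frac{2aR}{\gamma\delta}\Big\rceil .$$

The *self-anchored method* performs $R'$ consecutive rounds, each with the current anchors $A=Z/R$. After cycle $k$, it looks for a ceiling $G$ such that

$$\Big\langle\psi(x_t)\big(\overline e(i_{t+1})-4Z(\overline e)-5\delta H\big)\Big\rangle_k>\gamma H, \tag{3.1}$$

where

$$e=(Q_k-G)^+,\qquad\text{and}\qquad \psi=(\hat Q_k-G)^+/H\quad\text{or}\quad\psi\equiv1 .$$

If it finds one, we say that the round has an *alarm*. An alarm means that $Q_k$ exceeds $G$ on certain successor states by much more than it does on the anchors.

At the end of a round with an alarm, we take its first alarm and append one batch to the list. The batch places mass proportional to $\psi(x_t)$ on $i_{t+1}$, for the times $t$ of the cycle in question. Nothing is appended if the list already has $R$ members.

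The test requires two maximizations over $\mathcal G$. Each objective is a sum of terms that involve $G$ at no more than two observed states. Every round resets $Q_0$ to 0, but the system itself is never reset.

**Proposition 3.1:** Let Assumption 2.1 hold, with $\nu$ unknown. The self-anchored method uses $O\big(D^8\delta^{-14}(L+\ln(1/\zeta))\big)$ transitions. For any initial state, with probability at least $1-\zeta$, the following hold for all $f\in\mathcal A$:

(a) $\big\langle g_t-(1-\alpha)J_f(i_{t+1})\big\rangle\le28\,\delta H$.

(b) $\big\langle J^{\pi(t)}(i_{t+1})-J_f(i_{t+1})\big\rangle\le28\,\delta H^2$.

On the same event, by Eq. (2.3), every stationary policy $\pi$ satisfies

$$\big\langle J^{\pi(t)}(i_{t+1})-J^\pi(i_{t+1})\big\rangle\le\frac2{1-\alpha}\min_{f\in\mathcal A}\|f-Q^\pi\|_\infty+\frac{28\,\delta}{(1-\alpha)^2}.$$

Part (a) also applies to the average cost problem, with $\alpha$ viewed as a parameter of the method. Let $\rho_1(f)$ be defined as $\rho_\alpha(f)$ with $\alpha=1$. Since $\rho_\alpha(f)\le\rho_1(f)+\|f\|_\infty/H$, part (a) gives

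$$\langle g_t\rangle\le\rho_1(f)+\frac{2\|f\|_\infty}H+28\,\delta H. \tag{3.2}$$

If a policy has average cost $\kappa$ and bounded differential Q-factors $q$, then $\rho_1(q)\le\kappa$, and so $\rho_1(f)\le\kappa+2\|f-q\|_\infty$.

Repeating the method removes the need to know $C$. Let $\mathcal A_\infty$ be a sequence of bounded functions, for example all rational combinations of some bounded features. For $r=4,5,\dots$, run the method with $\delta=1/r$, $\zeta=1/r^2$, and $r$ in place of $C$ and $B$. As the architecture, use the zero function and those of the first $r$ members of $\mathcal A_\infty$ that are bounded by $r$. Each run starts where the preceding one ends.

**Proposition 3.2:** Let Assumption 2.1 hold.

(a) If all runs use the same $\alpha$, then with probability 1,

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\big(J^{\pi(t)}-J^*\big)(i_{t+1})\le\frac2{1-\alpha}\inf_{f\in\mathcal A_\infty}\|f-Q^*\|_\infty .$$

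(b) If run $r$ uses $\alpha=1-r^{-1/2}$, then with probability 1,

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}g_t\le\inf_{f\in\mathcal A_\infty}\rho_1(f).$$

Our last proposition uses two examples of a standard type. The first shows that the loss of $2\epsilon$ per stage cannot be reduced by a method whose number of transitions is independent of the number of states. The second shows that a polynomial dependence on $C$ is unavoidable.

**Proposition 3.3:** Consider any control method, which may know $\nu$ and $\mathcal A$, run for $\tau$ transitions.

(a) For every $n\ge\tau$ and $\epsilon\in(0,1/2]$, there is an $n$-state problem with $C=1$ and $J^*=0$, in which the constant function $\epsilon$ is within $\epsilon$ of $Q^*$, and

$$E\langle g_t\rangle\ge2\epsilon\Big(1-\frac1{|U|}\Big)\Big(1-\frac\tau n\Big).$$

(b) For every $d\ge1$ with $\tau\le2^{d-1}$, there is a problem with two controls, $H=2d$, $C=2^d$, $|\mathcal A|\le 2^d$, and $Q^*\in\mathcal A$, in which $\langle g_t-(1-\alpha)J^*(i_{t+1})\rangle\ge1/2$ with probability at least $1/2$.

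## 4. PROOF FOR THE ANCHORED METHOD

The proof has two parts. We first show that the costs incurred in a round are at most those predicted by the iterates, whatever the anchors are. We then show that the iterates stay essentially below a ceiling associated with $f$.

The lemmas of this section use only the relations

$$M\ge D/\delta,\qquad\gamma\le\delta^2/8,\qquad N\ge a/\gamma,\qquad a\ge1,$$

which hold for both methods. We denote by $\mathcal F_t$ the history up to and including $x_t$, together with any anchors drawn initially. Thus $Q_k$ is $\mathcal F_t$-measurable at all times $t$ of cycle $k$.

We begin with three standard inequalities.

**Lemma 4.1:** For $t$ in a fixed finite interval, let $Y_t\in[0,H]$ be $\mathcal F_{t+1}$-measurable, let $m_t=E[Y_t\mid\mathcal F_t]$, and let $h_t$ be bounded and $\mathcal F_t$-measurable. Each of the following holds with probability at least $1-e^{-a}$:

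(a) $\sum Y_t\le2\sum m_t+aH$.

(b) $\sum m_t\le2\sum Y_t+2aH$.

(c) $\sum\big(2h_t(Y_t-m_t)-h_t^2\big)\le aH^2/2$.

**Proof:** If $E[e^{X_t}\mid\mathcal F_t]\le1$ for all $t$, then $P(\sum X_t>a)\le e^{-a}$ by Markov's inequality. We apply this with $X_t$ equal to

$$\frac{Y_t-2m_t}H,\qquad\frac{m_t/2-Y_t}H,\qquad\frac{4h_t(Y_t-m_t)-2h_t^2}{H^2},$$

respectively. In the first two cases, the hypothesis follows from $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$. In the third, it follows from Hoeffding's bound $E[e^{s(Y_t-m_t)}\mid\mathcal F_t]\le e^{s^2H^2/8}$ [Hoe63]. **Q.E.D.**

The next lemma contains all that we use about the fit.

**Lemma 4.2:** In every cycle:

(a) $\langle y_t-\hat Q_k(x_t)\rangle_k\le3\delta H$.

(b) For every $G\in\mathcal G$, the function $h=(\hat Q_k-G)^+$ satisfies

$$2\delta H\,A(h)\le\gamma H^2+\Big\langle2h(x_t)\big(y_t-G(x_t)\big)-h(x_t)^2\Big\rangle_k .$$

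**Proof:** Write $W=\hat Q_k$.

(a) Let $b=\delta H$. Truncation at $H$ does not increase either term of Eq. (2.1), because all targets are at most $H$. Since the raise was not acceptable,

$$\gamma H^2\ge\mathcal L_k(W)-\mathcal L_k(W+b)\ge2b\,\langle y_t-W(x_t)\rangle_k-b^2-\delta(4bH+b^2).$$

Therefore

$$\langle y_t-W(x_t)\rangle_k\le H\Big(\frac\delta2+2\delta+\frac{\delta^2}2+\frac\gamma{2\delta}\Big)\le3\delta H .$$

(b) The cut by $G$ produces $W-h$, which equals $G$ wherever $h>0$. Since this cut was not acceptable,

$$\gamma H^2\ge\mathcal L_k(W)-\mathcal L_k(W-h)=\Big\langle h(x_t)^2+2h(x_t)\big(G(x_t)-y_t\big)\Big\rangle_k+\delta A\big(h^2+2h(G+H)\big).$$

The last term is at least $2\delta H A(h)$. **Q.E.D.**

We call cycle $k$ *regular* if

$$\big\langle\overline{(W-Q_k)^+}(i_{t+1})\big\rangle_k\le2D\,\nu\big((W-Q_k)^+\big)+\gamma H,\qquad\forall\ W\in\mathcal W, \tag{4.1}$$

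$$\big\langle J^{\pi_k}(i_t)-g_t-\alpha J^{\pi_k}(i_{t+1})\big\rangle_k\le\delta H/2. \tag{4.2}$$

Each of these $|\mathcal W|+1$ inequalities fails with probability at most $e^{-a}$. For Eq. (4.1), this follows from Lemma 4.1(a) and Eq. (2.5). For Eq. (4.2), apply Lemma 4.1(c) with $Y_t=g_t+\alpha J^{\pi_k}(i_{t+1})$, $m_t=J^{\pi_k}(i_t)$, and $h_t=-\delta H/2$. This bounds the left side by $\delta H/4+\gamma H/(2\delta)\le\delta H/2$.

**Lemma 4.3:** Suppose that all cycles of a round are regular. Then, with averages taken over the round and $k$ denoting the cycle that contains $t$,

$$(1-\alpha)\big\langle J^{\pi_k}(i_{t+1})\big\rangle-\delta H\ \le\ \langle g_t\rangle\ \le\ (1-\alpha)\big\langle\underline Q_k(i_{t+1})\big\rangle+6\delta H .$$

**Proof:** For any function $V$ of the state with values in $[0,H]$, telescoping gives

$$\big|\langle V(i_t)-V(i_{t+1})\rangle_k\big|\le H/N\le\gamma H. \tag{4.3}$$

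The first inequality follows from Eq. (4.2) and Eq. (4.3) with $V=J^{\pi_k}$.

For the second, let $v_k=Q_{k+1}-Q_k=(\hat Q_k-Q_k)^+$, and consider the temporal differences $d_t=y_t-Q_k(x_t)$. By Lemma 4.2(a) and Eqs. (4.3) and (4.1),

$$\langle d_t\rangle_k\le3\delta H+\langle\overline v_k(i_t)\rangle_k\le3\delta H+2D\,\nu(v_k)+2\gamma H .$$

Since $\pi_k$ is greedy, we have $Q_k(x_t)=\underline Q_k(i_t)$. Hence $g_t=d_t+\underline Q_k(i_t)-\alpha\underline Q_k(i_{t+1})$, and Eq. (4.3) yields

$$\langle g_t\rangle_k\le(1-\alpha)\langle\underline Q_k(i_{t+1})\rangle_k+3\delta H+2D\,\nu(v_k)+3\gamma H .$$

Now average over $k$, and use $\sum_k\nu(v_k)=\nu(Q_M)\le H$, $D/M\le\delta$, and $3\gamma\le\delta$. **Q.E.D.**

**Lemma 4.4:** For every $f\in\mathcal A$ we have $J_f\ge0$. Moreover, for every $s\ge0$ there is a ceiling $G$ such that

$$\underline G\le J_f+H(s+\delta),\qquad\text{and}\qquad(TG)(x)\le G(x)-s\quad\text{whenever }G(x)<H .$$

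**Proof:** Let $\rho=\rho_\alpha(f)$. Since costs are nonnegative, $f\ge Tf-\rho\ge\alpha\inf f-\rho$. Thus $f+H\rho\ge0$, and so $J_f\ge0$.

Let $c$ be the smallest multiple of $\delta H$ with $c\ge H(\rho+s)$. Then $f+c\ge0$, so $G=\min\{f+c,H\}$ is a ceiling, and it satisfies the first inequality. By the monotonicity of $T$,

$$TG\le Tf+\alpha c\le f+\rho+\alpha c\le f+c-s .$$

Wherever $G<H$, the right side equals $G-s$. **Q.E.D.**

**Proof of Proposition 2.1:** The bound on $MN$ follows from the choice of parameters. Consider the event that all cycles are regular and that, for all $k$, all $G\in\mathcal G$, and all $h=(W-G)^+$ with $W\in\mathcal W$,

$$\nu(h)\le2A(h)+2\gamma H, \tag{4.4}$$

$$\Big\langle2h(x_t)\big(y_t-(TQ_k)(x_t)\big)-h(x_t)^2\Big\rangle_k\le\gamma H^2/2, \tag{4.5}$$

$$\big\langle\overline{(Q_k-G)^+}(i_{t+1})\big\rangle_k\le2D\,\nu\big((Q_k-G)^+\big)+\gamma H. \tag{4.6}$$

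These are instances of Lemma 4.1(b) for the independent anchors, of Lemma 4.1(c), and of Lemma 4.1(a) with Eq. (2.5). By Eq. (2.4), there are at most $5Me^{2L/\gamma}$ inequalities in all. The event therefore has probability at least $1-\zeta$, and we assume that it occurs.

Fix $f$, let $G$ be given by Lemma 4.4 with $s=\delta H$, and let $e_k=(Q_k-G)^+$. We show by induction that

$$\nu(e_k)\le\frac{k\,\delta H}{DM},\qquad k=0,\dots,M. \tag{4.7}$$

We have $e_0=0$. Assume Eq. (4.7) for some $k<M$, and let $h=(\hat Q_k-G)^+$. Evaluating $Q_k$ at a control that minimizes $G$ gives

$$\underline Q_k\le\underline G+\overline e_k. \tag{4.8}$$

Wherever $h>0$ we have $G<H$. At such points, Eqs. (4.8) and (2.5) give

$$TQ_k\le TG+D\nu(e_k)\le G-\delta H+\delta H=G .$$

Lemma 4.2(b) and Eq. (4.5) now imply $2\delta HA(h)\le3\gamma H^2/2$. By Eq. (4.4) and $\delta\le1/4$,

$$\nu(h)\le\frac{3\gamma H}{2\delta}+2\gamma H\le\frac{2\gamma H}\delta=\frac{\delta H}{DM}.$$

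Since $e_{k+1}=\max\{e_k,h\}\le e_k+h$, the induction is complete.

By Eqs. (4.6) and (4.7), $\langle\overline e_k(i_{t+1})\rangle_k\le3\delta H$. Together with Eq. (4.8) and $\underline G\le J_f+2\delta H^2$, this gives

$$(1-\alpha)\big\langle\underline Q_k(i_{t+1})-J_f(i_{t+1})\big\rangle\le2\delta H+3\delta\le5\delta H .$$

Lemma 4.3 yields part (a) with the constant 11, and part (b) with the constant 12. **Q.E.D.**

## 5. PROOFS FOR THE SELF-ANCHORED METHOD

We show that few rounds have an alarm, and that every round without an alarm performs well.

Let $\Psi$ consist of the constant 1 and the functions $(W-G)^+/H$. Let $\mathcal E$ consist of the functions $(\max\{W_1,\dots,W_M\}-G)^+$. Here $W,W_1,\dots,W_M$ range over $\mathcal W$, and $G$ ranges over $\mathcal G$. These sets are fixed before the simulation, and they contain every $\psi$ and $e$ that can occur in Eq. (3.1). By Eq. (2.4),

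$$|\Psi|\le e^{L/\gamma+L},\qquad|\mathcal E|\le e^{ML/\gamma+L}.$$

Write $p(\overline e\mid x)=\int\overline e(j)\,p(dj\mid x)$. Let $\Omega$ be the event that every cycle of every round is regular and satisfies, for all $\psi\in\Psi$, $e\in\mathcal E$, $G\in\mathcal G$, and $h=(W-G)^+$ with $W\in\mathcal W$,

$$\big\langle\psi(x_t)\overline e(i_{t+1})\big\rangle_k\le2\big\langle\psi(x_t)p(\overline e\mid x_t)\big\rangle_k+aH/N, \tag{5.1}$$

$$\big\langle\psi(x_t)p(\overline e\mid x_t)\big\rangle_k\le2\big\langle\psi(x_t)\overline e(i_{t+1})\big\rangle_k+2aH/N, \tag{5.2}$$

$$\Big\langle2h(x_t)\big(g_t+\alpha\underline G(i_{t+1})-(TG)(x_t)\big)-h(x_t)^2\Big\rangle_k\le\gamma H^2/2. \tag{5.3}$$

These are instances of the three parts of Lemma 4.1. Including regularity, there are at most $5e^{(M+3)L/\gamma}$ inequalities in each of the $R'M$ cycles. Hence $P(\Omega)\ge1-\zeta$.

The last step of the following proof is a form of the coverability argument of Xie et al. [XFB23]. Enlarging a stored set of states after a failed test is also an idea of [MFR24], where the tests use resets.

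**Lemma 5.1:** On $\Omega$, at most $R$ rounds have an alarm.

**Proof:** Suppose that $R+1$ rounds have an alarm. For $r=1,\dots,R+1$, let $\psi_r$ and $e_r$ be the functions in the first alarm of the $r$th such round. Let $Z_r$ be the batch they define, whether or not it is appended. With sums taken over the cycle of that alarm, put

$$P_r=\frac{\sum_t\psi_r(x_t)\,p(\cdot\mid x_t)}{\sum_t\psi_r(x_t)} .$$

Since $\overline e_r\le H$, Eq. (3.1) shows that the denominator exceeds $\gamma N$. It also shows that

$$Z_r(\overline e_r)>4\sum_{l<r}Z_l(\overline e_r)+5\delta H. \tag{5.4}$$

Let $b=a/(\gamma N)$, so that $b\le\delta/(2R)$. Dividing Eqs. (5.1) and (5.2) by $\langle\psi_r(x_t)\rangle_k$, we obtain

$$Z_r(\overline e)\le2P_r(\overline e)+bH,\qquad P_r(\overline e)\le2Z_r(\overline e)+2bH,\qquad\forall\ e\in\mathcal E .$$

In particular, these inequalities apply to the functions $e$ found at later alarms. Combining them with Eq. (5.4) gives

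$$P_r(\overline e_r)-\sum_{l<r}P_l(\overline e_r)\ge\Big(\frac{5\delta}2-\frac b2-2Rb\Big)H\ge\delta H. \tag{5.5}$$

By Assumption 2.1, $P_r$ has a density $p_r\in[0,C]$ with respect to $\nu$. Let $S_r=\sum_{l<r}p_l$. The left side of Eq. (5.5) equals $\int\overline e_r\,(p_r-S_r)\,d\nu$, and the integrand is nonpositive where $S_r\ge C$. Therefore

$$\int p_r\,\mathbf 1\{S_r<C\}\,d\nu\ge\delta,\qquad r=1,\dots,R+1 .$$

On the other hand, at every state we have $\sum_rp_r\mathbf 1\{S_r<C\}\le2C$. Indeed, this sum equals $S_{r^*}+p_{r^*}$, where $r^*$ is the last index with $S_{r^*}<C$. It follows that $(R+1)\delta\le2C$, which contradicts the choice of $R$. **Q.E.D.**

**Lemma 5.2:** On $\Omega$, every cycle of a round without an alarm satisfies

$$(1-\alpha)\big\langle\underline Q_k(i_{t+1})-J_f(i_{t+1})\big\rangle_k\le20\,\delta H,\qquad\forall\ f\in\mathcal A .$$

**Proof:** Fix $f$, let $G$ be given by Lemma 4.4 with $s=9\delta H$, and let $e_k=(Q_k-G)^+$. The measure $Z$ does not change during the round. We show by induction that

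$$Z(\overline e_k)\le k\,\delta H/M,\qquad k=0,\dots,M. \tag{5.6}$$

We have $e_0=0$. Assume Eq. (5.6) for some $k<M$, and let $h=(\hat Q_k-G)^+$. Then $4Z(\overline e_k)+5\delta H\le9\delta H$. Since Eq. (3.1) fails for both choices of $\psi$,

$$\Big\langle h(x_t)\big(\overline e_k(i_{t+1})-9\delta H\big)\Big\rangle_k\le\gamma H^2,\qquad\big\langle\overline e_k(i_{t+1})\big\rangle_k\le10\,\delta H. \tag{5.7}$$

Whenever $h(x_t)>0$, we have $G(x_t)<H$. By Eq. (4.8) and the choice of $G$, we then have

$$y_t-G(x_t)\le\big(g_t+\alpha\underline G(i_{t+1})-(TG)(x_t)\big)+\big(\overline e_k(i_{t+1})-9\delta H\big).$$

Substituting this in Lemma 4.2(b), and using Eqs. (5.3) and (5.7), we obtain

$$2\delta H\,A(h)\le\gamma H^2+\tfrac12\gamma H^2+2\gamma H^2\le4\gamma H^2 .$$

Since $A=Z/R$ and $\overline h\le\sum_uh(\cdot,u)$,

$$Z(\overline h)\le R|U|\,A(h)\le\frac{2R|U|\gamma H}\delta=\frac{\delta H}M .$$

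Because $\overline e_{k+1}\le\overline e_k+\overline h$, the induction is complete.

Thus Eq. (5.7) holds in every cycle. Using it together with Eq. (4.8) and $\underline G\le J_f+10\delta H^2$, we see that the left side in the lemma is at most $10\delta H+10\delta\le20\delta H$. **Q.E.D.**

**Proof of Proposition 3.1:** We have $1/\gamma=O(D^2\delta^{-4})$ and $a=O\big(D^3\delta^{-5}L+\ln(1/\zeta)\big)$. Also $N=O(aD^3\delta^{-6})$ and $R'M=O(D^2\delta^{-3})$. This gives the bound on the number $R'MN$ of transitions.

Suppose that $\Omega$ occurs. In a round without an alarm, Lemmas 4.3 and 5.2 bound the averages in (a) and (b) by $26\delta H$ and $27\delta H^2$. In any other round, these averages are at most 1 and $H$, because $J_f\ge0$. By Lemma 5.1, the fraction of such rounds is at most $R/R'\le\delta$. Both inequalities follow. **Q.E.D.**

**Proof of Proposition 3.2:** Fix $f\in\mathcal A_\infty$. For all large $r$, we have $r\ge C$, and $f$ belongs to the architecture of run $r$. Proposition 3.1 then applies to that run, conditionally on the past. By the Borel–Cantelli lemma, with probability 1 its conclusions hold for all but finitely many runs.

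In case (a), the error term $28\delta H^2$ tends to 0. In case (b), both $1/H$ and $\delta H$ equal $r^{-1/2}$, so the error terms in Eq. (3.2) tend to 0.

The length of run $r$ lies between two positive multiples of $r^{22}\ln r$. It is therefore a vanishing fraction of the total length of the preceding runs. Since the summands are bounded, an unfinished run does not affect the upper limit. We conclude by using Eq. (2.3) in case (a), and by taking the infimum over the countably many $f$. **Q.E.D.**

**Proof of Proposition 3.3:** (a) Let every transition lead to a uniformly distributed state. At each state, let one control cost 0 and all others cost $2\epsilon$. Then $J^*=0$, and $Q^*$ takes only the values 0 and $2\epsilon$.

Choose the free controls independently and uniformly. With probability at least $1-\tau/n$, the state $i_t$ has not been visited before. In that case, the method selects its free control with conditional probability $1/|U|$. The bound therefore holds on average over the problems, and hence for one of them.

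(b) Let the states be the binary words of length $d$, and let $\nu$ be uniform. Control $u$ deletes the first letter and appends $u$, at cost 1. The exception is one word $w$, which is absorbing and has cost 0. Let $\mathcal A$ consist of the optimal Q-factors for the $2^d$ choices of $w$. Since $w$ can be reached in $d$ steps, we have $(1-\alpha)J^*\le1/2$.

Run the method on the system with no exceptional word, and choose $w$ uniformly and independently. With probability at least $1/2$, $w$ is not among $i_0,\dots,i_{\tau-1}$. On this event, the run coincides with the run on the true system, and all $\tau$ costs equal 1. The assertion therefore holds for some $w$. **Q.E.D.**

Finally, parts (a) of Propositions 2.1 and 3.1 do not need the Markov property. Their proofs use only that the conditional distribution of $i_{t+1}$ given $\mathcal F_t$ is at most $C\nu$, and that for some scalar $\rho$,

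$$f+H\rho\ge0,\qquad E\big[g_t+\alpha\underline f(i_{t+1})\mid\mathcal F_t\big]\le f(x_t)+\rho,\qquad\forall\ t.$$

With $J_f=\underline f+H\rho$, these parts therefore hold for any partially observed, time-varying, or adversarial system that meets these conditions.
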